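# HOW MANY CANDIDATE NEIGHBORS DOES POLYTOPE INTERPOLATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non Negative Kernel regression (NNK) reweighs the $k$ nearest neighbors of a query, and experiments suggest that the choice of $k$ matters little. We show that its worst case bias first grows and then falls with $k$. We consider the cosine kernel on the $d$-dimensional sphere, or a Gaussian kernel of fixed bandwidth on the unit ball, with $d\ge4$ and $\alpha$-Hölder targets, $\alpha\le 1$, $4\alpha<d-1$. The largest squared bias over all distributions of the $N$ samples has exact order $(k/N)^{2\alpha/d}$ for $k\le N^{(d-2)/(3d-2)}$. It has order $(Nk)^{-\alpha/(d-1)}$ for $N^{1/3}\log^2N\le k\le N^{1-2/d}$, and $N^{-2\alpha/d}$ for larger $k$. Our bounds leave a gap between the first two ranges, but they decide exactly when NNK attains the minimax rate for noise-free labels: $k$ must be bounded or at least of order $N^{1-2/d}$. Over distributions of integer covering dimension $m$, with $2\alpha<m\le d-2$, only bounded $k$ attains the intrinsic rate.

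***Index Terms***— Polytope interpolation, $k$-nearest neighbor, lower bounds, intrinsic dimension, Macbeath regions.

## 1. INTRODUCTION

Local estimators such as the $k$-nearest neighbor (KNN) rule [1] average the labels of samples close to a query. Their bias is controlled by the distance to the $k$-th neighbor. For an $\alpha$-Hölder target on data of dimension $m>2\alpha$, any such average has squared bias $O((k/N)^{2\alpha/m})$, where $m$ can be an intrinsic dimension [2, 3]. With noise-free labels and $\alpha\le1$, a single neighbor is minimax optimal [4].

Non Negative Kernel regression (NNK) [5] treats the $k$ neighbors only as candidates, and selects among them by approximating the query in kernel space. Building on the analysis of simplicial interpolation [6], Shekkizhar and Ortega [7] state a risk bound for NNK in terms of the diameter of the selected polytope. They argue that this polytope is small and reflects the intrinsic dimension. Their experiments also show that NNK, unlike KNN, tolerates large $k$ (see also [8]). This suggests that their bound could be improved to the single neighbor rate, uniformly in $k$. The bound in [7] does not say how the diameter depends on $N$ and $k$, and we know of no earlier lower bound on the bias of NNK beyond the one that holds for all estimators.

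This paper determines when such an improvement is possible, for the cosine kernel of [7] and for Gaussian kernels of fixed bandwidth. Under the conditions of Theorem 1, NNK is in the worst case no better than an arbitrary weighting of its candidates over a polynomial range of $k$. It recovers the single neighbor rate only when $k$ reaches the order $N^{1-2/d}$. The cause is the KNN step. It can place a query near the boundary of the convex hull of its candidates, where only distant points reconstruct it well.

Our upper bound draws on convex approximation, in particular the packing arguments of Dudley [9] and Bronshteyn and Ivanov [10], and the pairing of Macbeath regions with polar bodies by Arya, da Fonseca and Mount [11]. Such arguments count the points that are poorly reconstructed. We need a sharper count, of those that also place their weight far away. All proofs are in the supplementary material.

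## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The data space $\mathcal X$ and the kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$ are one of the following.

- **Cosine:** $\mathcal X$ is the unit sphere of $\mathbb R^{d+1}$ and $K(x,x')=(1+\langle x,x'\rangle)/2$.
- **Gaussian:** $\mathcal X$ is the unit ball of $\mathbb R^d$ and $K(x,x')=e^{-|x-x'|^2/2\sigma^2}$, with $\sigma$ fixed.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $d$, $\alpha$ and $\sigma$. For $0<\alpha\le1$, the class $\mathcal H_\alpha$ consists of all $\eta:\mathcal X\to[0,1]$ with $|\eta(x)-\eta(x')|\le|x-x'|^\alpha$. Since $\|\phi(x)-\phi(x')\|\asymp|x-x'|$, this is the smoothness assumption of [7] up to constants. The query $X$ and the samples $X_1,\dots,X_N$ are independent with law $\mu$. Throughout, $N\ge3$ and $1\le k\le N$.

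### 2.2. NNK interpolation

Let $S$ index the $k$ samples nearest to $x$, with ties broken by index. NNK computes

$$\theta^*\in\arg\min_{\theta\ge0}\Big\|\phi(x)-\sum_{l\in S}\theta_l\phi(x_l)\Big\|,\qquad w^*_l=\frac{\theta^*_l}{\sum_j\theta^*_j},\tag{1}$$

and averages the labels with weights $w^*$. We allow any measurable choice of minimizer that ignores the labels, and take uniform weights if $\theta^*=0$. The worst case squared bias is

$$\mathcal B(N,k)=\sup_{\mu}\ \sup_{\eta\in\mathcal H_\alpha}\ \mathbb E\Big(\sum_{l\in S}w^*_l\,\eta(X_l)-\eta(X)\Big)^2.\tag{2}$$

For noise-free labels, this is the worst case excess risk. Independent label noise adds a nonnegative variance term, so our lower bounds apply to the excess risk with noise as well.

The kernel enters our analysis through a single property. With $u_l=x_l-x$, let

$$\Delta(w)=\Big|\sum_{l\in S} w_lu_l\Big|+\sum_{l\in S} w_l|u_l|^2 .\tag{3}$$

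**Lemma 1.** *For either kernel, $\Delta(w^*)\lesssim\Delta(w)$ for every probability vector $w$ on $S$.*

Delaunay interpolation minimizes the second term of (3) while forcing the first to vanish [12]. A related penalized objective appears in [13].

## 3. THEORETICAL ANALYSIS OF THE BIAS OF NNK

### 3.1. Dependence on the number of candidates

We first place no restriction on the distribution of the data.

**Theorem 1.** *The worst case squared bias of NNK satisfies*

$$\mathcal B(N,k)\asymp\begin{cases}(k/N)^{2\alpha/d}, & k\le N^{(d-2)/(3d-2)},\\[2pt] (Nk)^{-\alpha/(d-1)}, & N^{1/3}\log^2N\le k\le N^{1-2/d},\\[2pt] N^{-2\alpha/d}, & k\ge N^{1-2/d},\end{cases}\tag{4}$$

*provided that*

1. *the kernel is one of the two in Section 2.1;*
2. *$d\ge4$, $0<\alpha\le1$ and $4\alpha<d-1$.*

*Under the same conditions, for every $k$,*

$$\min\{R,T\}^{2\alpha}\lesssim\mathcal B(N,k)\lesssim\min\Big\{R,\ T+\Big(\frac{\log N}{k}\Big)^{\frac2{d-1}}\Big\}^{2\alpha},\tag{5}$$

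*where $R=(k/N)^{1/d}$ and $T=\max\{N^{-1/d},(Nk)^{-1/(2d-2)}\}$.*

**Remark 1.** The theorem covers Lipschitz targets for $d\ge6$, as in Table 1. The first line of (4) is the bound obeyed by every average over $k$ neighbors, so in that range the optimization (1) gains at most a constant factor in the worst case. Between the first and second ranges, the two sides of (5) can differ, and we do not determine the exact order.

| $k$ | $1$ | $N^{2/7}$ | $N^{1/2}$ | $N^{4/5}$ | $N$ |
|---|---|---|---|---|---|
| Order of $\mathcal B(N,k)$ | $N^{-1/5}$ | $N^{-1/7}$ | $N^{-1/6}$ | $N^{-1/5}$ | $N^{-1/5}$ |

**Table 1:** Exact orders from Theorem 1 for $d=10$ and $\alpha=1$.

The gap does not affect the question of when NNK is optimal.

**Corollary 1.1.** *Under the assumptions of Theorem 1, a sequence $k_N$ satisfies $\mathcal B(N,k_N)=O(N^{-2\alpha/d})$ if and only if $\min\{k_N,\ N^{1-2/d}/k_N\}$ is bounded.*

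**Corollary 1.2.** *Under the assumptions of Theorem 1,*

$$N^{-4\alpha/(3d-2)}\lesssim\max_k\mathcal B(N,k)\lesssim\Big(\frac{\log N}{N}\Big)^{4\alpha/(3d-1)}.$$

**Remark 2.** No estimator improves on $N^{-2\alpha/d}$ for noise-free labels. NNK misses this rate for $k\asymp\log N$, and for $k\asymp\sqrt N$ when $d\ge5$. At the worst $k$, it behaves like a single neighbor rule in dimension about $3d/2$.

### 3.2. Dependence on intrinsic dimension

For an integer $1\le m\le d$, let $\mathcal P_m$ consist of the distributions whose support can be covered by at most $t^{-m}$ balls of radius $t$, for every $t\in(0,1]$. Let $\mathcal B_m(N,k)$ be (2) with $\mu$ restricted to $\mathcal P_m$, and set

$$D=\sum_{i=1}^{d-1}2^{\,1-\lceil i/m\rceil}.\tag{6}$$

**Theorem 2.** *For either kernel, $d\ge3$, $0<\alpha\le1$, $2\alpha<m$ and every $k$,*

$$\min\{(k/N)^{1/m},N^{-1/D}\}^{2\alpha}\lesssim\mathcal B_m(N,k)\lesssim\min\{(k/N)^{1/m},N^{-1/(2m)}\}^{2\alpha}.\tag{7}$$

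*If moreover $m\le d-2$, then $\mathcal B_m(N,k_N)=O(N^{-2\alpha/m})$ if and only if $k_N$ is bounded.*

**Remark 3.** The two sides of (7) agree for $k\le N^{1-m/D}$. In addition, $0<2m-D\le2m\cdot2^{-\lfloor(d-1)/m\rfloor}$. Thus, for $k\ge\sqrt N$, NNK pays for at most twice the intrinsic dimension, and no smaller factor is valid in all ambient dimensions. Dimension is measured here by covering numbers, as in [2]. We make no such claim for data on a smooth manifold.

## 4. NEIGHBORHOODS WITH LARGE BIAS

Both lower bounds come from one construction. It consists of separated clusters, each a bundle of parallel lines on the boundary of a convex cylinder. A query has close neighbors on other lines, but these all lie on one side of a hyperplane through it. Nonnegative weights cannot cancel their offsets, so NNK prefers more distant points on the query's own line. Points outside the cluster could cancel the offsets, but the KNN step removes them.

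Fix $d\ge3$, $1\le m\le d$ and $k\ge4$. Put

$$\Gamma=1+\sum_{\substack{1\le i\le d-1\\ i\not\equiv1\ (\mathrm{mod}\ m)}}2^{-\lceil i/m\rceil},\qquad R=\Big(\frac kN\Big)^{1/m},\qquad h=\min\Big\{R,\Big(\frac{R^\Gamma}{k}\Big)^{1/D}\Big\}.\tag{8}$$

For $1\le i\le d-1$, define lengths $L_i$ and spacings $a_i$ by

$$L_i=\begin{cases}R,&i\le m,\\ a_{i-m},&i>m,\end{cases}\qquad a_1=h,\qquad a_i=h\sqrt{L_i}\quad(i\ge2).$$

**Definition 1.** *Let $n=\lceil R/h\rceil+2$. Let $V$ be a set of $\lceil kh/R\rceil$ integer vectors $v=(v_2,\dots,v_{d-1})$ with $0\le v_i<L_i/a_i$. A cluster consists of the sites*

$$y(j,v)=\big(jh,\ a_2v_2,\ \dots,\ a_{d-1}v_{d-1},\ h^2|v|^2\big),\qquad 1\le j\le n,\ v\in V,$$

*and one heavy point $(0,\dots,0,10d^2R)$. Translate the cluster by $J=\max\{1,\lfloor N/(4k)\rfloor\}$ distinct vectors of*

$$50d^2R\,\{0,\dots,\lceil1/R\rceil-1\}^m\times\{0\}^{d-m}.$$

*Give each copy mass $1/J$. A fraction $1/64$ of this mass is uniform on the sites, and the rest is on the heavy point. Scale the whole configuration by a small constant $\kappa$. For the cosine kernel, also map it to the sphere by $y\mapsto(y,\sqrt{1-|y|^2})$.*

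**Proposition 1.** *For either kernel and a small enough constant $\kappa$, this distribution is well defined and belongs to $\mathcal P_m$. For every $0<\alpha\le 1$, some $\eta\in\mathcal H_\alpha$ gives NNK a squared bias $\gtrsim h^{2\alpha}$ under it.*

**Remark 4.** As is usual for minimax lower bounds, the distribution depends on $N$, and here also on $k$. The result limits the uniform guarantees available for NNK. It does not contradict the experiments in [7].

## 5. CONCLUSION

We showed that the worst case bias of NNK, with the cosine kernel or a fixed Gaussian kernel, is not monotone in the number of candidates. Under the conditions of Theorem 1, a growing number of candidates gives the optimal rate exactly when it is at least of order $N^{1-2/d}$. Under those of Theorem 2, in codimension two or more, no growing number does. The exact order near the peak remains open, as does the behavior of bandwidths chosen from the data.

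## Supplementary material

### 6.1. Proof of Lemma 1

*Proof.* Let $E(\theta)$ be the norm in (1) and $s=\sum_l\theta_l$. We claim that, for probability vectors $w$ and all $\theta\ge0$,

$$E(w)\lesssim\Delta(w),\qquad |1-s|+\Delta(\theta)\lesssim E(\theta).\tag{9}$$

For the cosine kernel, $\phi(x)=(1,x)/\sqrt2$, so

$$2E(\theta)^2=(1-s)^2+\Big|(1-s)x-\sum_l\theta_lu_l\Big|^2 .$$

Both claims follow from this and from $|u_l|^2=-2\langle x,u_l\rangle$.

For the Gaussian kernel, the first and second derivatives of $\phi$ have bounded norm, so Taylor's formula gives the first claim. The functions $K(x,\cdot)$, $(\cdot-x)_iK(x,\cdot)$ and $|\cdot-x|^2K(x,\cdot)$ are fixed linear combinations of $\phi(x)$ and these derivatives. Pairing them with the residual in (1), and writing $K_l=K(x,x_l)$, gives

$$\Big|1-\sum\theta_lK_l\Big|+\Big|\sum\theta_lK_lu_l\Big|+\sum\theta_lK_l|u_l|^2\lesssim E(\theta).$$

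Since $K_l\ge e^{-2/\sigma^2}$, we get $\sum\theta_l|u_l|^2\lesssim E(\theta)$. Since $0\le1-K_l\le|u_l|^2/2\sigma^2$ and $|u_l|\le2$, the factors $K_l$ can then be removed from the other two terms. This proves (9).

Now take $\theta=\theta^*$. If $s\ge1/2$, then

$$\Delta(w^*)\le2\Delta(\theta^*)\lesssim E(\theta^*)\le E(w)\lesssim\Delta(w).$$

If $s<1/2$, then $1\lesssim E(\theta^*)\lesssim\Delta(w)$, while $\Delta(w^*)\le6$. □

### 6.2. Proof of Proposition 1

*Proof.* **Number of sites.** By induction, $h^2\le a_i\le L_i\le R$. For $i\ge2$ we have $L_i/a_i=a_i/h^2=(L_i/h^2)^{1/2}$. This equals $h^{-2^{1-\lceil i/m\rceil}}$ if $i\equiv1\pmod m$, and $(R/h^2)^{2^{-\lceil i/m\rceil}}$ otherwise. As $L_1/a_1=R/h$,

$$\prod_{i=1}^{d-1}\frac{L_i}{a_i}=R^\Gamma h^{-D}\ge k,$$

so $V$ exists. We have $1\le\Gamma\le\min\{m,D\}$, hence $1\le R/h\le k$ and $k\le n|V|\le8k$. Also $k/N\le1/J\le8k/N$. Thus $J\le R^{-m}$, so there are enough translations, and each site has mass

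$$\pi\in\Big[\frac1{512N},\frac1{8N}\Big].$$

**Geometry.** Before translation and scaling, all sites have norm at most $2dR$, because $h^2v_i^2\le L_i$. Seen from a site, the sites of its own cluster are nearest, then its heavy point, and then the other clusters. Successive categories differ in distance by a factor of at least $3/2$. For small $\kappa$, the map to the sphere multiplies distances by a factor in $[1,1.1]$, so it preserves this order.

The unscaled sites of a cluster lie on the graph of a $2d$-Lipschitz function over a product of arithmetic progressions. The $i$-th progression is covered by $\lesssim\max\{L_i,t\}/\max\{a_i,t\}$ intervals of length $t$. For $t\le R$, these ratios telescope to at most $R/t$ along each residue class modulo $m$. Hence the unscaled support is covered by $\lesssim J(R/t)^m\le t^{-m}$ balls of radius $t$. For $R\le t\lesssim1$ the same bound holds, because the support is within $O(R)$ of a bounded $m$-dimensional cube. After scaling, the covering number is at most $\max\{1,C(\kappa/t)^m\}$ for a constant $C$. So $\mu\in\mathcal P_m$ for small $\kappa$.

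**An event of constant probability.** With probability at least $1/192$, the query is a site $(j,v)$ with $1<j<n$. Fix such a site. The probability that it receives no sample, and that each of $(j\pm1,v)$ receives exactly one, is

$$N(N-1)\pi^2(1-3\pi)^{N-2}\gtrsim1.$$

Condition on this event. The other $N-2$ samples are independent, and the masses of the remaining points are multiplied by $(1-3\pi)^{-1}\in[1,2]$.

The number of these samples on sites of the query's cluster has mean at most $k/4$. By Markov's inequality, it exceeds $k/2$ with probability at most $1/2$. If $J\ge2$, the number on the heavy point of that cluster is binomial with mean at least $3k$. By Chebyshev's inequality, it is less than $k$ with probability at most $1/4$. Since $k/2+2\le k$, with probability $\gtrsim1$ all of the following hold:

- the query site is not sampled;
- the samples at $(j\pm1,v)$ are candidates;
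- all candidates lie in the query's cluster.

**The weights.** On this event, equal weights on $(j\pm1,v)$ give $\Delta\lesssim\kappa^2h^2$, by Taylor's formula in the spherical case. By Lemma 1, $\Delta(w^*)\le C\kappa^2h^2$ with $C$ independent of $\kappa$. The linear functional

$$\Lambda(z)=z_d-\sum_{i=2}^{d-1}\frac{2h^2v_i}{a_i}\,z_i$$

has coefficients of size at most $2$, so its norm is at most $2d$. It satisfies

$$\Lambda\big(y(j',v')-y(j,v)\big)=h^2|v'-v|^2,$$

and its value on the vector from $y(j,v)$ to the heavy point is at least $10d^2R-4d^2R>0$. Let $W$ be the weight that $w^*$ puts on sites with $v'\ne v$. Applying $\Lambda$ to the first $d$ coordinates of $\sum w_l^*u_l$ gives

$$\kappa h^2W\le2d\,\Delta(w^*)\le2dC\kappa^2h^2.$$

Fix $\kappa$ so small that this forces $W\le1/2$.

**The target.** Partition the support into blocks. A block is either a heavy point or the set of sites of one cluster with a common $j$. Distinct blocks are at least $\kappa h$ apart. On each block let $\eta$ be $0$ or $(\kappa h)^\alpha$, according to independent fair coins. Each such function extends to a member of $\mathcal H_\alpha$: take $\min_z\{\eta(z)+|x-z|^\alpha\}$ over the support [14] and truncate at $1$.

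On the event above, the query's block has weight at most $W\le1/2$. Averaging over its coin shows that the mean squared error is at least $(\kappa h)^{2\alpha}/16$. Hence some fixed outcome of the coins gives squared bias $\gtrsim h^{2\alpha}$. □

The last step also gives the standard bound, valid for every $k$ and indeed for every estimator,

$$\mathcal B_m(N,k)\gtrsim N^{-2\alpha/m}.\tag{10}$$

To see this, take $\mu$ uniform on an $m$-dimensional grid of side $\kappa$ with $\lceil(2N)^{1/m}\rceil^m$ points, and let each point be a block. The query is unsampled with probability at least $1/2$.

### 6.3. A packing lemma

For points $y_l\in\mathbb R^d$, define the affine functions $g_{il}(c)=|c-y_l|^2-|c-y_i|^2$.

**Lemma 2.** *Let $d\ge3$ and $0<\delta\le s\le1/2$. Let $(y_l)_{l\in A}$ be finitely many points of $B(0,s)$, and let $I\subset A$. Suppose that each $i\in I$ has a point $c_i\in B(y_i,1/4)$ with*

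$$g_{il}(c_i)\ge\delta+\tfrac12|y_l-y_i|^2\quad\text{for all } l\in A\setminus\{i\}.\tag{11}$$

*(a) Then $|I|\lesssim s^d\delta^{-d/2}+(s/\delta)^{(d-1)/2}$.*

*(b) Suppose also that each $i\in I$ has weights $w_l\ge0$ with $\sum_lw_lg_{il}(c_i)\lesssim\delta$ and $\sum_lw_l|y_l-y_i|\gtrsim t$. Then*

$$|I|\lesssim s^d\delta^{-d/2}+(s/t)(s/\delta)^{(d-2)/2}.$$

*Proof.* For $i\in I$ define

$$Q_i=\{c\in B(0,1):g_{il}(c)\ge-\delta\ \text{ for all } l\in A\},$$

$$M_i=(Q_i-c_i)\cap(c_i-Q_i),\qquad Z_i=c_i+\tfrac14M_i,\qquad P_i=\tfrac{\delta}{16}(Q_i-c_i)^\circ,$$

where $F^\circ=\{z:\langle z,q\rangle\le1\text{ for all }q\in F\}$. Thus $Q_i$ is an enlarged Voronoi cell, and $c_i+M_i$ is its Macbeath region at $c_i$.

Each $g_{il}$ is $4s$-Lipschitz, so $Q_i\supset B(c_i,\delta/(4s))$ and $P_i\subset B(0,s/4)$. By (11), $Q_i$ contains both $y_i$ and $2c_i-y_i$, so $y_i-c_i\in M_i$. For $c\in Z_i$ and $l\ne i$,

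$$g_{il}(c)\ge\tfrac34\delta-\tfrac14\delta=\delta/2.$$

**Disjointness.** We claim that, for each $\tau>0$, the sets $U_i=y_i+P_i+\tau Z_i$ are pairwise disjoint. Take $i\ne j$ in $I$, and $c\in Z_i$, $c'\in Z_j$, $z\in P_i$, $z'\in P_j$. Put

$$G=g_{ij}(c)+g_{ji}(c')=2\langle c-c',y_i-y_j\rangle\ge\delta.$$

For every $l\in A$ we have $g_{il}(c')=g_{jl}(c')-g_{ji}(c')\ge-G$. Hence $c_i+(\delta/G)(c'-c_i)\in Q_i$, which gives $\langle z,c'-c_i\rangle\le G/16$. Also $c_i-c\in M_i$, so $\langle z,c_i-c\rangle\le\delta/16$. Therefore $\langle z,c'-c\rangle\le G/8$. By symmetry, $\langle z',c-c'\rangle\le G/8$. It follows that

$$\big\langle c-c',\,(y_i+z+\tau c)-(y_j+z'+\tau c')\big\rangle\ge\frac G2-\frac G4>0,$$

which proves the claim.

**Volume.** By John's theorem [15], the symmetric body $M_i$ satisfies $\mathcal E\subset M_i\subset\sqrt d\,\mathcal E$ for a centered ellipsoid $\mathcal E$. Let $1\ge e_1\ge\dots\ge e_d$ be its semi-axes, which depend on $i$. We have

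$$P_i-P_i\supset\operatorname{conv}(P_i\cup-P_i)=\tfrac\delta{16}M_i^\circ\supset\tfrac{\delta}{16\sqrt d}\,\mathcal E^\circ.$$

Along the $a$-th axis of $\mathcal E$, the convex set $U_i-U_i$ thus contains a centered segment of length $\gtrsim\tau e_a+\delta/e_a$. Every convex body satisfies $\operatorname{vol}(U-U)\le\binom{2d}{d}\operatorname{vol}U$ [16]. Hence

$$\operatorname{vol}U_i\gtrsim\prod_{a=1}^d\Big(\tau e_a+\frac\delta{e_a}\Big),\tag{12}$$

and each factor is at least $\sqrt{\tau\delta}$. Moreover, $Z_i\subset B(y_i,2\sqrt d\,e_1)$ because $y_i-c_i\in M_i$. If $\tau\le1$ and $\tau e_1\le s$, then $U_i\subset B(0,(3+2\sqrt d)s)$.

**Counting.** For the indices with $e_1\le s$, take $\tau=1$. Comparing volumes shows that there are $\lesssim s^d\delta^{-d/2}$ of them.

Split the other indices into classes $\rho/2<e_1\le\rho$, with $\rho\in\{1,\frac12,\frac14,\dots\}$, and take $\tau=s/\rho<1$. The first factor in (12) is at least $s/2$, so a class has $\lesssim(s\rho/\delta)^{(d-1)/2}$ members. Summing over $\rho$ proves (a).

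For (b), let $q\in M_i$ and $l\ne i$. From $g_{il}(c_i\pm q)\ge-\delta$ we obtain

$$2|\langle q,y_l-y_i\rangle|\le g_{il}(c_i)+\delta\le2g_{il}(c_i).$$

Since $M_i\supset B(0,e_d)$, this gives $e_d|y_l-y_i|\le g_{il}(c_i)$. Summing against $w$ yields $e_dt\lesssim\delta$. The last factor in (12) is therefore $\gtrsim t$, and a class has $\lesssim(s/t)(s\rho/\delta)^{(d-2)/2}$ members. The sum over $\rho$ converges because $d\ge3$. □

### 6.4. Proof of Theorem 1

*Proof.* **Lower bound.** For $m=d$ we have $D=d-1$ and $\Gamma=d/2$, so $h=\min\{R,(Nk)^{-1/(2d-2)}\}$. Proposition 1 and (10) give the lower bound in (5) for $k\ge4$. For $k\le3$, (10) alone suffices.

**Reduction to counting.** Let $b=\sum_lw_l^*|u_l|\le2$. By Jensen's inequality, the squared bias is at most $\mathbb E\,b^{2\alpha}$. Given $N+1$ points, let each $x_i$ act as a query against the others. Denote its candidate set by $S_i$, its distance to its $k$-th neighbor by $R_i$, and its value of $b$ by $b_i\le R_i$. By exchangeability, as in [17],

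$$\mathbb P(b\ge t)=\frac{\mathbb E\,\#\{i:b_i\ge t\}}{N+1},$$

and the same identity holds for the radii.

A ball of radius $t/2$ that contains a point with $R_i>t$ contains at most $k$ points. If the support has covering numbers $\lesssim t^{-m}$, this gives $\mathbb P(R_i>t)\lesssim(k/N)t^{-m}$. Integration yields the familiar bound

$$\mathbb E\,R_i^{\beta}\lesssim(k/N)^{\beta/m}\quad\text{for }\beta\in\{\alpha,2\alpha\},\ \beta<m.\tag{13}$$

With $m=d$, this proves $\mathcal B\lesssim R^{2\alpha}$. For the remaining bound we show that, for every configuration and $0<t\le2$,

$$\#\{i:b_i\ge t\}\lesssim\frac Nk\Big(R^dt^{-d}+R^{d/2}t^{-(d-1)}+t^{-(d-1)/2}\log\frac4t\Big).\tag{14}$$

**Grouping.** Consider the indices with $b_i\ge t$. Assign each to the least level $j\ge0$ with $2^{-j}R\le R_i$, and put $r=2^{-j}R/8$. Since $R_i\ge t$, there are $\lesssim\log(4/t)$ levels. In each level choose a maximal $r$-separated set of centers, and group every point with a center within distance $r$.

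Each level has $\lesssim N/k$ groups. For $j=0$, this holds because $r^{-d}\asymp N/k$. For $j\ge1$ we have $R_i<16r$. The balls of radius $16r$ around the centers then contain at least $k$ points each, and they have bounded overlap.

Groups with one member contribute $\lesssim(N/k)\log(4/t)$ in total, which (14) allows. Fix a larger group with center $x_*$. Let $A$ index all points of the configuration within $s=3r$ of $x_*$. For each member $i$ of the group, $A\setminus\{i\}\subset S_i$, because $4r<R_i$. Points outside $A$ are at distance at least $2r$ from $x_i$.

Let $\delta_i$ be the minimum of $\Delta$ over probability vectors on $S_i$. Placing all weight on another member of the group gives $\delta_i\le2r+4r^2\le s$. By Lemma 1,

$$t^2\le b_i^2\le\sum_lw_l^*|u_l|^2\le\Delta(w^*)\lesssim\delta_i.\tag{15}$$

**Duality.** We have $\Delta(w)=\max_{|p|\le1}\sum_lw_l(|u_l|^2-\langle p,u_l\rangle)$. By the minimax theorem, there is $p$ with $|p|\le1$ such that

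$$f_l:=|u_l|^2-\langle p,u_l\rangle\ge\delta_i\quad\text{for all }l\in S_i.$$

In addition, $\sum_{l\in S_i}w_l^*f_l\le\Delta(w^*)\lesssim\delta_i$.

For $l\in A$, let $y_l=x_l-x_*$ in the Gaussian case. In the cosine case, let $y_l$ be the projection of $x_l-x_*$ onto the tangent space at $x_*$. Then $|y_l|\le s\le3/8$ and $x_l=\psi(y_l)$, where $\psi$ has bounded first and second derivatives on $B(0,1/2)\subset\mathbb R^d$. Also $|y_l-y_i|\asymp|u_l|$. Put $\tilde p=\psi'(y_i)^{\top}p$. By Taylor's formula, there is a constant $C_1\ge1$ with

$$|\tilde p|\le C_1,\qquad\big|f_l+\langle\tilde p,y_l-y_i\rangle\big|\le C_1|y_l-y_i|^2.$$

Set $c_i=y_i+\tilde p/(4C_1)$. Then $g_{il}(c_i)=|y_l-y_i|^2-\langle\tilde p,y_l-y_i\rangle/(2C_1)$, so for $l\in A\setminus\{i\}$,

$$\frac{f_l}{2C_1}+\frac12|y_l-y_i|^2\le g_{il}(c_i)\le\frac{f_l}{2C_1}+\frac32|y_l-y_i|^2.$$

Split the group according to the power of two $\delta$ with $\delta\le\delta_i/(2C_1)<2\delta$. Each part satisfies (11), with $t^2\lesssim\delta\le s$. Since $f_l\ge0$ on all of $S_i$, it also satisfies $\sum_{l\in A\setminus\{i\}}w_l^*g_{il}(c_i)\lesssim\delta$.

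**Near and far weights.** Call $i$ *near* if $\sum_{l\in A\setminus\{i\}}w_l^*|u_l|\ge t/2$, and *far* otherwise. Summing Lemma 2(b) over $\delta\gtrsim t^2$ bounds the number of near members by a constant times

$$r^dt^{-d}+r^{d/2}t^{-(d-1)}.$$

A far member has $\sum_{l\notin A}w_l^*|u_l|^2\ge rt$, so (15) gives $\delta\gtrsim\max\{t^2,rt\}$. Summing Lemma 2(a) over these $\delta$ bounds the number of far members by a constant times

$$r^dt^{-d}+t^{-(d-1)/2}.$$

Multiplying by the number of groups and summing over the levels proves (14).

**Integration.** Since $R^d=k/N$, (14) gives

$$\mathbb P(b\ge t)\lesssim\frac{t^{-d}}N+\frac{t^{-(d-1)}}{\sqrt{Nk}}+\frac{t^{-(d-1)/2}}{k}\log\frac4t.$$

Let $t_0=T+(\log N/k)^{2/(d-1)}$. For $t_0\le t\le2$ we have $\log(4/t)\lesssim\log N$, so $\mathbb P(b\ge t)\lesssim(t_0/t)^{(d-1)/2}$. As $2\alpha<(d-1)/2$, it follows that $\mathbb E\,b^{2\alpha}\lesssim t_0^{2\alpha}$. This completes (5).

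To obtain (4), note that $R\le(Nk)^{-1/(2d-2)}$ exactly when $k\le N^{(d-2)/(3d-2)}$, and that $T=N^{-1/d}$ exactly when $k\ge N^{1-2/d}$. Finally, $t_0\lesssim T$ whenever $k\gtrsim N^{1/3}\log^2N$. For $d\ge4$, this includes all $k\ge N^{1-2/d}$. □

### 6.5. Proofs of Corollaries 1.1 and 1.2

*Proof.* We have

$$N^{1/d}\min\{R,T\}=\max\Big\{1,\ \min\big\{k^{1/d},\,(N^{1-2/d}/k)^{1/(2d-2)}\big\}\Big\},$$

so the condition in Corollary 1.1 is necessary by (5). Conversely, fix $M$. If $k\le M$, then $R=O(N^{-1/d})$. If $k\ge N^{1-2/d}/M$, then $t_0=O(N^{-1/d})$. So the condition is sufficient.

The lower bound in Corollary 1.2 is (4) at $k=\lfloor N^{(d-2)/(3d-2)}\rfloor$. The upper bound follows from (5), the inequality $N^{-1/d}\le N^{-2/(3d-1)}$, and

$$\min\{R,(Nk)^{-1/(2d-2)}\}\le N^{-2/(3d-2)},\qquad\min\Big\{R,\Big(\frac{\log N}k\Big)^{\frac2{d-1}}\Big\}\le\Big(\frac{\log N}N\Big)^{\frac2{3d-1}}.$$

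Each of these bounds a minimum by the weighted geometric mean that eliminates $k$. □

### 6.6. Proof of Theorem 2

*Proof.* Let $R=(k/N)^{1/m}$. Since $\Gamma\le m$, we have $R^\Gamma/k\ge1/N$, so $h\ge\min\{R,N^{-1/D}\}$. Proposition 1 gives the lower bound for $k\ge4$, and (10) gives it for $k\le3$.

The bound $\mathcal B_m\lesssim R^{2\alpha}$ follows from (13). Next, compare $w^*$ in Lemma 1 with the vector that puts all weight on the nearest neighbor $X_{(1)}$. This gives $b^2\le\Delta(w^*)\lesssim|X_{(1)}-X|$. Applying (13) with $k=1$ and $\beta=\alpha$ yields $\mathbb E\,b^{2\alpha}\lesssim N^{-\alpha/m}$, which proves (7).

If $m\le d-2$, then $D\ge m+1/2$. The ratio of the lower bound in (7) to $N^{-2\alpha/m}$ is $\min\{k^{1/m},N^{1/m-1/D}\}^{2\alpha}$, which is unbounded whenever $k_N$ is. For bounded $k_N$, the upper bound in (7) is $O(N^{-2\alpha/m})$. □
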